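# Sparsity Limits of Doubly Robust Inference under a Misspecified Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional covariate balancing estimator of Ning, Peng and Imai is root-$n$ consistent when either working model is correct, provided both limiting coefficient vectors have $o(\sqrt n/\log d)$ nonzero entries. We ask how much denser the propensity score can be. Let $s_1\ge s_2$ be the sparsities of their limiting propensity score and linear outcome coefficients. Suppose the covariates are sub-Gaussian with an unknown, well-conditioned law, $s_1\log d=o(n)$, and $d\ge n\vee s_1^{2+\nu}$ for some $\nu>0$. For every smooth link, root-$n$ consistency requires $s_1\log d=O(\sqrt n)$, even if $s_2=3$. When quadratic forms of the covariates satisfy a variance bound, the logistic link is the only exception, and its minimax rate is
$$n^{-1/2}+\frac{s_2\log d}{n}+\Big(\frac{s_1\log d}{n}\Big)^{3/2}.$$
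Doubly robust root-$n$ inference is then possible for $s_1\log d=o(n^{2/3})$ and $s_2\log d=o(\sqrt n)$. Our estimator uses known sparsity bounds and exhaustive search. Under the planted clique hypothesis, with $d=n^D$ and $D\ge4$, no polynomial-time estimator is uniformly root-$n$ consistent at $s_1\asymp n^\tau$ for any $\tau\in(1/2,1)$.

## 1 Introduction

Doubly robust methods protect an observational study against the failure of one of two working models. Ning, Peng and Imai (2018) obtained this protection for confidence intervals when the number of covariates $d$ exceeds the sample size $n$. Their high-dimensional covariate balancing propensity score (HD-CBPS) estimator is asymptotically linear with a remainder of order $(s_1\vee s_2)\log d/n$. Here $s_1$ and $s_2$ are the sparsities of the limits of the fitted propensity score and outcome models.

They remark that, when both models are correct, sample splitting permits one of them to be dense. To our knowledge, however, every root-$n$ guarantee for this problem that tolerates a wrong outcome model requires $s_1\log d=o(\sqrt n)$.

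In this paper, we determine when that requirement is necessary. The answer depends on the link, on the covariate law, and on computation. The table gives the largest order of $s_1\log d$ compatible with root-$n$ estimation when $s_2\log d=o(\sqrt n)$, under the assumptions and dimension ranges of Section 3. The variance bound is $\operatorname{Var}(X^\top AX)\lesssim\|A\|_F^2$.

| Link | Covariates | Estimators | Limit |
|---|---|---|---|
| Not logistic | With or without the variance bound | All | $n^{1/2}$ |
| Logistic | Without the variance bound | All | $n^{1/2}$ |
| Logistic | With the variance bound | All | $n^{2/3}$ |
| Logistic | With the variance bound | Polynomial time, under the planted clique hypothesis | $n^{1/2+o(1)}$ |

In the third row, root-$n$ inference is possible although the correct model is far denser than $\sqrt n$ and the sparse model is wrong. The other rows show that this gain needs all three of its ingredients.

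Our work draws on three lines of research. First, Vermeulen and Vansteelandt (2015) fitted the working models at a stationary point of the doubly robust score. Ning et al. (2018), Tan (2020) and Smucler, Rotnitzky and Robins (2019) developed such methods in high dimensions. Stationarity removes the first-order bias, and we study whether the second-order bias can be removed too.

Second, Cai and Guo (2017) and Bradic, Chernozhukov, Newey and Zhu (2019) proved lower bounds for functionals of sparse models. Our term $s_2\log d/n$ is of that known kind, whereas the terms in $s_1$ are caused by misspecification.

Finally, our computational bound builds on the planted clique reductions of Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018). Section 3.5 gives a fuller comparison.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n,d,s_1,s_2$. Put
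$$\delta_j=(s_j\log d/n)^{1/2},\qquad j=1,2.$$
Throughout, $3\le s_2\le s_1$, $d\ge n$ and $\delta_1\to0$.

## 2 The Proposed Methodology

### 2.1 Setup

We observe $n$ independent copies of $O=(X,T,Y)$. The first coordinate of $X\in\mathbb R^d$ is one, $T$ is binary, and $Y=Y(T)$. The target is $\mu=\mathbb E\{Y(1)\}$. The mean of $Y(0)$ is handled symmetrically. Our lower bounds take $Y(0)=0$, so they also apply to the average treatment effect.

A *link* is a three times continuously differentiable map $\pi$ from $\mathbb R$ onto $(0,1)$ with $\pi'>0$. It is *logistic* if $\pi(u)=1/(1+e^{c_0-c_1u})$, in which case we normalize $c_0=0$ and $c_1=1$.

We use the weight functions recommended for HD-CBPS, $w_1=1$ and $w_2=\pi'/\pi^2$. The corresponding least false parameters $\theta^o=(\alpha^o,\beta^o)$ solve
$$\mathbb E\Big[\Big\{\frac{T}{\pi(\beta^{o\top}X)}-1\Big\}X\Big]=0,\qquad \mathbb E\big[Tw_2(\beta^{o\top}X)(Y-\alpha^{o\top}X)X\big]=0. \tag{1}$$
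For $\theta=(a,b)\in\mathbb R^{2d}$, define
$$\psi(O;\theta)=a^\top X+\frac{T(Y-a^\top X)}{\pi(b^\top X)},\qquad \Psi(\theta)=\mathbb E\psi(O;\theta).$$
Equation (1) says that $\nabla\Psi(\theta^o)=0$. Under unconfoundedness, $\Psi(\theta^o)=\mu$ if either working model is correct.

The leading bias from using $\theta$ in place of $\theta^o$ is therefore $Q(\theta-\theta^o)/2$, where $Q(h)=h^\top Mh$ and
$$M=\begin{pmatrix}0&\Sigma\\ \Sigma&H\end{pmatrix},\qquad
\begin{aligned}\Sigma&=\mathbb E[Tw_2(\beta^{o\top}X)XX^\top],\\ H&=-\mathbb E[Tw_2'(\beta^{o\top}X)(Y-\alpha^{o\top}X)XX^\top].\end{aligned}$$
The block $H$ vanishes under a correct outcome model. Otherwise it can contribute a bias of order $\delta_1^2$, however small $s_2$ is.

### 2.2 Balancing Selected Directions

In this subsection the link is logistic. Our procedure uses three ingredients.

- $\Theta_n$ is a minimal $1/n$-net of $\{(a,b):\|a\|_0\le s_2,\ \|b\|_0\le s_1,\ \|a\|\vee\|b\|\le K\}$, contained in that set. The constant $K$ is from Section 3.1.
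- $\mathcal V_j$ is the union, over all sets of $8s_j$ coordinates of $\mathbb R^{2d}$, of a minimal $1/4$-net of the corresponding unit sphere.
- The sample is split into three folds of equal size, up to rounding. For a function $f$, divide fold $k$ into $\lceil8t\rceil$ equal blocks, discarding any remainder, and let $\hat{\mathbb E}_{k,t}f$ be the median of the block means.

Set $t_j=C_1s_j\log d$ for $j=1,2$, $t_3=(s_1\log d)^{1/2}$, and
$$\eta=C_3(\delta_2+\delta_1^2),\qquad \rho=C_4r_n,\qquad r_n=\delta_2^2+\delta_1^3+\delta_1^{3/2}n^{-1/4}.$$
The constants $C_1,\dots,C_4$ are chosen sufficiently large, in that order, depending only on $K$.

**Step 1.** Let $\hat\theta$ minimize $\max_{u\in\mathcal V_1}|\hat{\mathbb E}_{1,t_1}u^\top\nabla\psi(O;\theta)|$ over $\Theta_n$. Let $\hat M$ be a symmetric matrix minimizing
$$\max_{u,u'\in\mathcal V_1}\big|u^\top\hat Mu'-\hat{\mathbb E}_{1,t_1}u^\top\nabla^2\psi(O;\hat\theta)u'\big|.$$
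Put $\hat Q(h)=h^\top\hat Mh$ and $\mathcal C=\{\theta\in\Theta_n:\|\theta-\hat\theta\|\le C_2\delta_1\}$.

**Step 2.** Define
$$\mathcal W=\Big\{h=\theta-\theta':\ \theta,\theta'\in\mathcal C,\ \max_{u\in\mathcal V_2}|u^\top\hat Mh|\le2\eta\Big\}.$$
Split $\mathcal W$ into $\mathcal W_+$, where $\hat Q\ge0$, and $\mathcal W_-$, where $\hat Q<0$. Choose maximal subsets $\mathcal N_\pm\subset\mathcal W_\pm$ whose distinct elements satisfy $|\hat Q(h-h')|>\rho$. Put $\mathcal N=\mathcal N_+\cup\mathcal N_-$.

**Step 3.** Let $G_t(h,\theta)=\hat{\mathbb E}_{2,t}\{h^\top\nabla\psi(O;\hat\theta)\}+h^\top\hat M(\theta-\hat\theta)$. Choose $\tilde\theta\in\mathcal C$ with
$$\max_{u\in\mathcal V_2}|G_{t_2}(u,\tilde\theta)|\le\eta,\qquad \max_{h\in\mathcal N}|G_{t_3}(h,\tilde\theta)|\le\rho. \tag{2}$$
If there is no such point, take $\tilde\theta=\hat\theta$.

**Step 4.** Set $\hat\psi_i=\psi(O_i;\tilde\theta)$ for $i$ in the third fold. Rotate the folds to define $\hat\psi_i$ for all $i$, and report
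$$\hat\mu=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad \hat V=\frac1n\sum_{i=1}^n(\hat\psi_i-\hat\mu)^2.$$

Each constraint in Step 3 is a linearized combination of the balancing equation and the weighted normal equation in (1). A net of all sparse directions has size of order $\exp(Cs_1\log d)$, and sampling noise prevents us from enforcing so many constraints accurately. Step 2 keeps at most $2\exp(t_3/2)$ directions, and these suffice to control the bias.

The reduction is possible because $w_2'=-w_2$ for the logistic link. By (1), the scalar weight defining $H$ then has mean zero. Thus $H$ is a covariance with $XX^\top$, and the variance bound forces $\|H\|_F=O(1)$.

## 3 Theoretical Properties

### 3.1 Assumptions

Fix a constant $K$.

**Assumption 1 (Unconfoundedness).** $Y(1)$ is independent of $T$ given $X$.

**Assumption 2 (Tails and Eigenvalues).** $\|Y(1)\|_{\psi_2}\le K$. For every unit vector $u$, $\|u^\top X\|_{\psi_2}\le K$ and $\mathbb E\{T(u^\top X)^2\}\ge1/K$.

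**Assumption 3 (Sparsity and Overlap).** Equation (1) has a solution with $\|\beta^o\|_0\le s_1$, $\|\alpha^o\|_0\le s_2$ and $\|\alpha^o\|\vee\|\beta^o\|\le K$. Moreover, $|\beta^{o\top}X|\le K$ almost surely.

As in the theory of HD-CBPS, the limit of a wrong model is assumed sparse. This is a real restriction, but it allows severe misspecification. For example, suppose a logistic propensity score is correct and the control covariates are symmetric about their mean. Adding to the outcome regression any function that is even about that mean changes only the intercept of $\alpha^o$.

Our upper bounds do not use the almost sure bound, so they also cover Gaussian covariates. We impose it so that the lower bounds hold under strict overlap.

**Assumption 4 (One Correct Model).** Either $\mathbb P(T=1\mid X)=\pi(\beta^{o\top}X)$ or $\mathbb E\{Y(1)\mid X\}=\alpha^{o\top}X$.

**Assumption 5 (Variance Bound).** $\operatorname{Var}(X^\top AX)\le K\|A\|_F^2$ for every symmetric $A$.

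Given Assumption 2, such a bound holds for independent covariates, for their images under linear maps of bounded norm, and for laws with a bounded Poincaré constant. It can fail when one variable rescales many covariates at once.

Let $\mathcal P(s_1,s_2)$ be the laws satisfying Assumptions 1–4, and let $\mathcal Q(s_1,s_2)$ be those that also satisfy Assumption 5. In both classes the covariate law is unknown, and its precision matrix need not be sparse.

### 3.2 Asymptotic Distribution under the Logistic Link

**Theorem 1 (Asymptotic Linearity).** For the logistic link, uniformly over $\mathcal Q(s_1,s_2)$,
$$\hat\mu-\mu=\frac1n\sum_{i=1}^n\{\psi(O_i;\theta^o)-\mu\}+O_p\big(\delta_2^2+\delta_1^3+\delta_1^{3/2}n^{-1/4}\big).$$

The influence function is that of HD-CBPS, so the weaker sparsity requirement costs nothing in asymptotic variance. The last remainder is the geometric mean of $\delta_1^3$ and $n^{-1/2}$.

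**Corollary 1 (Honest Confidence Intervals).** Suppose the link is logistic, $s_1\log d=o(n^{2/3})$ and $s_2\log d=o(n^{1/2})$. Then $\sqrt n(\hat\mu-\mu)/\hat V^{1/2}\to_dN(0,1)$, uniformly over the laws in $\mathcal Q(s_1,s_2)$ with $\operatorname{Var}\{\psi(O;\theta^o)\}\ge1/K$.

### 3.3 Minimax Lower Bounds

We call $a_n$ a *lower bound* over a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_P\ P(|\check\mu-\mu|\ge ca_n)\ge1/4,$$
where the infimum is over all estimators. It is the *minimax rate* if, in addition, some estimator has error $O_p(a_n)$ uniformly. From now on $K$ is sufficiently large, depending only on the link.

**Theorem 2 (Minimax Rates under the Logistic Link).** Suppose the link is logistic and $d\ge s_1^{2+\nu}$ for a fixed $\nu>0$.

(a) The minimax rate over $\mathcal Q(s_1,s_2)$ is $n^{-1/2}+\delta_2^2+\delta_1^3$.

(b) The minimax rate over $\mathcal P(s_1,s_2)$ is $n^{-1/2}+\delta_1^2$.

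**Theorem 3 (Lower Bound under Every Other Link).** Suppose the link is not logistic and $d\ge s_1^{2+\nu}$ for a fixed $\nu>0$. Then $\delta_1^2$ is a lower bound over $\mathcal Q(s_1,3)$.

All these lower bounds use only laws with a correct propensity score model. They remain valid if the analyst is told which model is correct.

**Remark 1 (Sample Splitting).** Take $s_2=3$, $s_1=\lfloor n^{3/4}\rfloor$ and $d=n^2$. The product condition $s_1s_2\log^2d=o(n)$ holds. Yet no estimator is uniformly root-$n$ consistent over $\mathcal Q(s_1,s_2)$, for any link. The relaxation that Ning et al. obtain by sample splitting therefore cannot extend to misspecified outcome models.

### 3.4 Polynomial-Time Estimators

We work in the usual idealized model for Gaussian reductions, with exact real arithmetic and exact sampling from explicit one-dimensional densities.

**Hypothesis (Planted Clique).** Fix any $\gamma\in(0,1/2)$. Consider testing the random graph $G(2N,1/2)$ against the same graph with a clique planted on $\lfloor N^\gamma\rfloor$ uniformly chosen vertices. No randomized polynomial-time test has both error probabilities tending to zero.

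**Theorem 4 (Computational Lower Bound).** Assume the planted clique hypothesis and the logistic link. Fix $\tau\in(1/2,1)$, $\varepsilon>0$ and an integer $D\ge4$. Let $s_1=\lfloor n^\tau\rfloor$ and $d=n^D$. No randomized polynomial-time estimator $\check\mu$ satisfies
$$\sup_{P\in\mathcal Q(s_1,3)}P\big(|\check\mu-\mu|>n^{-\varepsilon}\delta_1^2\big)\to0.$$

Taking $\varepsilon<\tau-1/2$ excludes uniform root-$n$ consistency. For $1/2<\tau<2/3$, root-$n$ estimation is thus possible by Corollary 1 but, under the hypothesis, impossible in polynomial time.

### 3.5 Comparison with the Related Work

The closest upper bounds are those of Smucler et al. (2019) and the single-exposure case of Zhang, Ji and Bradic (2021, Remark 2). With a logistic propensity score and a wrong outcome model, they require both $s_1s_2\log^2d=o(n)$ and $s_1\log d=o(\sqrt n)$. Theorem 2(b) shows that the order of the second condition cannot be improved over $\mathcal P$. Over $\mathcal Q$, Corollary 1 goes beyond both conditions. For example, it allows $s_1\asymp n^{0.65}$ and $s_2\asymp n^{0.45}$ when $d$ is polynomial in $n$.

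Athey, Imbens and Wager (2018) and Bradic, Wager and Zhu (2019) allow a dense propensity score when a sparse outcome model is correct. Wang and Shah (2020) allow an arbitrary outcome regression when $s_1\log d=o(\sqrt n)$. Liu, Wang and Wang (2023) cover both cases with one estimator. In each of these results, a *correct* model has $o(\sqrt n/\log d)$ nonzero coefficients. Corollary 1 does not need such a model.

Cubic remainders also arise from the second-order influence functions of Robins et al. (2008), where the third factor is an error in the covariate density. Here it is the error in estimating the misspecification matrix $H$ along sparse directions.

Xie and Huang (2026) give evidence of computational barriers for testing linear functionals in sparse linear regression. The barrier in Theorem 4 has a different source, since it disappears when the linear outcome model is known to be correct.

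## 4 Discussion

The sparsity exponent of HD-CBPS is optimal over the general sub-Gaussian class. Under the variance bound it can be improved exactly when the link is logistic, and then exactly to $2/3$. Our estimator establishes this limit rather than offering a practical method, since it needs $K,s_1,s_2$ and an exhaustive search.

We have not determined the rate when the constant in Assumption 5 grows with $n$, or when $d$ is below $s_1^{2+\nu}$. We have also not treated $s_2>s_1$ or generalized linear outcome models.

## Supplementary Material

### A Proofs of the Upper Bounds

The link in this section is logistic, so $w_2(u)=e^{-u}$. We use three standard facts.

*Median of means* (Lugosi and Mendelson, 2019). For a fixed $f$ and $1\le t\le cn$, with probability at least $1-e^{-t}$,
$$|\hat{\mathbb E}_{k,t}f-\mathbb Ef|\le C(\mathbb Ef^2)^{1/2}(t/n)^{1/2}. \tag{3}$$

*Nets* (Vershynin, 2018, Chapter 4). We have $\log|\Theta_n|\lesssim s_1\log d$ and $\log|\mathcal V_j|\lesssim s_j\log d$. The maximum absolute value of a linear or bilinear form over $8s_j$-sparse unit vectors is at most twice its maximum over $\mathcal V_j$.

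*Sudakov's inequality* (Vershynin, 2018, Theorem 7.4.1). If $x_1,\dots,x_m$ are pairwise at least $r$ apart and $g$ is standard normal, then $r\sqrt{\log m}\le C\,\mathbb E\max_ig^\top x_i$.

Suppose $\|a\|\vee\|b\|\le K$. By Assumption 2 and Hölder's inequality, $\psi(O;\theta)$ and its derivatives of order at most three along unit vectors have bounded fourth moments. With $h=\theta-\theta^o$, Taylor's theorem gives $\|M\|\le C$ and
$$\|\nabla^2\Psi(\theta)-M\|\lesssim\|h\|,\qquad \|\nabla\Psi(\theta)-Mh\|\lesssim\|h\|^2,\qquad |\Psi(\theta)-\mu-\tfrac12Q(h)|\lesssim\|h\|^3. \tag{4}$$
For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\mathbb E\{Te^{-b^\top X}(u^\top X)^2\}\ge\frac{[\mathbb E\{T(u^\top X)^2\}]^2}{\mathbb E\{e^{b^\top X}(u^\top X)^2\}}\ge c. \tag{5}$$
Fix a nonrandom $\bar\theta\in\Theta_n$ with $\|\bar\theta-\theta^o\|\le1/n$, and note that $1/n\le\delta_1^2$.

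**Lemma 1.** Uniformly over $\mathcal P(s_1,s_2)$, with probability tending to one, $\|\hat\theta-\theta^o\|\lesssim\delta_1$, $\bar\theta\in\mathcal C$, and
$$|h^\top(\hat M-M)h'|\lesssim\delta_1\|h\|\|h'\|\quad\text{for all $8s_1$-sparse }h,h'. \tag{6}$$

*Proof.* For large $C_1$, (3) and a union bound show that all medians of means in Step 1 have error $O(\delta_1)$. This holds with probability tending to one, simultaneously at every $\theta\in\Theta_n$.

The first objective in Step 1 is then $O(\delta_1)$ at $\bar\theta$, and hence at $\hat\theta=(\hat a,\hat b)$. Therefore
$$|h^\top\nabla\Psi(\hat\theta)|\lesssim\delta_1\|h\|\quad\text{for all $8s_1$-sparse }h.$$
Put $h_a=\hat a-\alpha^o$ and $h_b=\hat b-\beta^o$. By (1) and (5),
$$h_b^\top\nabla_a\Psi(\hat\theta)=\int_0^1\mathbb E\{Te^{-(\beta^o+th_b)^\top X}(h_b^\top X)^2\}\,dt\ge c\|h_b\|^2.$$
Hence $\|h_b\|\lesssim\delta_1$. Next,
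$$h_a^\top\nabla_b\Psi(\hat\theta)=\mathbb E\{Te^{-\hat b^\top X}(h_a^\top X)^2\}+h_a^\top\nabla_b\Psi(\alpha^o,\hat b)\ge c\|h_a\|^2-C\|h_a\|\|h_b\|.$$
Hence $\|h_a\|\lesssim\delta_1$, and $\bar\theta\in\mathcal C$ for large $C_2$.

The matrix $\nabla^2\Psi(\hat\theta)$ gives the second objective in Step 1 a value $O(\delta_1)$. Thus the bilinear form $\hat M-\nabla^2\Psi(\hat\theta)$ is $O(\delta_1)$ on $\mathcal V_1\times\mathcal V_1$. The net bound and (4) yield (6). ∎

**Lemma 2.** For laws in $\mathcal Q(s_1,s_2)$, on the event of Lemma 1, $|\mathcal N|\le2\exp(t_3/2)$.

*Proof.* Let $R=Te^{-\beta^{o\top}X}(Y-\alpha^{o\top}X)$. Then $H=\mathbb E(RXX^\top)$, and the intercept equation in (1) gives $\mathbb ER=0$. By Assumption 5,
$$\|H\|_F^2=\operatorname{Cov}(R,X^\top HX)\le C\|H\|_F,$$
so $\|H\|_F\le C$.

Take distinct $h,h'$, both in $\mathcal N_+$ or both in $\mathcal N_-$. Write $z=h-h'=(z_a,z_b)$. Then $z$ is $8s_1$-sparse, $z_a$ is $4s_2$-sparse, and $\|z\|\lesssim\delta_1$. The definition of $\mathcal W$ and (6) give
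$$|u^\top Mz|\lesssim\eta\|u\|\quad\text{for all $8s_2$-sparse }u.$$
Choosing $u=(z_a,0)$ and $u=(0,z_a)$, we obtain
$$|z_a^\top\Sigma z_b|\lesssim\eta\|z_a\|,\qquad |z_a^\top\Sigma z_a+z_a^\top Hz_b|\lesssim\eta\|z_a\|.$$
The second inequality and (5) imply $\|z_a\|\lesssim\eta+\|Hz_b\|$. Now $Q(z)=2z_a^\top\Sigma z_b+z_b^\top Hz_b$ and $\eta\lesssim\delta_1$. Using (6) once more,
$$\rho<|\hat Q(z)|\le C\big(\delta_2^2+\delta_1^3+\delta_1\|Hz_b\|\big),$$
where $C$ does not depend on $C_4$. For large $C_4$, it follows that $\|Hz_b\|\ge\rho/(2C\delta_1)$.

The points $Hh_b$, for $h=(h_a,h_b)\in\mathcal N_+$, are therefore separated by this distance. Also, $\mathbb E\max_hg^\top Hh_b\lesssim\delta_1\mathbb E\|Hg\|\le\delta_1\|H\|_F$. Sudakov's inequality gives
$$\log|\mathcal N_+|\lesssim\frac{\delta_1^4}{\rho^2}\le\frac{\delta_1\sqrt n}{C_4^2}=\frac{t_3}{C_4^2}.$$
The same holds for $\mathcal N_-$ if it is nonempty. Taking $C_4$ large completes the proof. ∎

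**Proof of Theorem 1.** Condition on the first fold and work on the event of Lemma 1. By (4) and (6), for every $8s_1$-sparse $h$,
$$|h^\top\nabla\Psi(\hat\theta)+h^\top\hat M(\bar\theta-\hat\theta)|\lesssim\delta_1^2\|h\|.$$
Apply (3) on the second fold, with union bounds over $\mathcal V_2$ and $\mathcal N$. By Lemma 2, the failure probability is at most $|\mathcal V_2|e^{-t_2}+2e^{-t_3/2}\to0$. Outside this event,
$$\max_{u\in\mathcal V_2}|G_{t_2}(u,\bar\theta)|\lesssim\delta_2+\delta_1^2,\qquad \max_{h\in\mathcal N}|G_{t_3}(h,\bar\theta)|\lesssim\delta_1\{(t_3/n)^{1/2}+\delta_1^2\}\le r_n.$$
The hidden constants do not depend on $C_3$ or $C_4$. Hence $\bar\theta$ satisfies (2), and so does $\tilde\theta$.

Put $\tilde h=\tilde\theta-\bar\theta$. Since $G_t(h,\tilde\theta)-G_t(h,\bar\theta)=h^\top\hat M\tilde h$, we have $\tilde h\in\mathcal W$ and $|h^\top\hat M\tilde h|\le2\rho$ for all $h\in\mathcal N$.

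By maximality, some $h\in\mathcal N$ in the same sign class as $\tilde h$ satisfies $|\hat Q(\tilde h-h)|\le\rho$. Because the signs agree,
$$|\hat Q(\tilde h)|\le|\hat Q(\tilde h)+\hat Q(h)|=|\hat Q(\tilde h-h)+2h^\top\hat M\tilde h|\le5\rho.$$
Replacing $\hat Q$ by $Q$, and $\bar\theta$ by $\theta^o$, changes the left side by $O(\delta_1^3)$. Thus (4) gives $|\Psi(\tilde\theta)-\mu|\lesssim r_n$.

Given the first two folds, the third-fold average of $\psi(O_i;\tilde\theta)-\psi(O_i;\theta^o)$ has mean $\Psi(\tilde\theta)-\mu$ and variance $O(\delta_1^2/n)$. Since $\delta_1/\sqrt n\le r_n$, this average is $O_p(r_n)$. Summing over the three rotations proves the theorem. ∎

**Proof of Corollary 1.** The sparsity conditions give $r_n=o(n^{-1/2})$. The score $\psi(O;\theta^o)$ has bounded fourth moment and variance bounded below. The central limit theorem and consistency of its sample variance therefore hold uniformly. Finally, $n^{-1}\sum_i\{\hat\psi_i-\psi(O_i;\theta^o)\}^2=O_p(\delta_1^2)$, so $\hat V$ is uniformly consistent. ∎

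**Upper bounds in Theorem 2.** Part (a) follows from Theorem 1 and $2\delta_1^{3/2}n^{-1/4}\le\delta_1^3+n^{-1/2}$. For part (b), use $\hat\theta$ in place of $\tilde\theta$ in Step 4. Lemma 1 and (4) bound the conditional bias by $C\delta_1^2$, and the conditional variance is $O(1/n)$. ∎

### B Proofs of the Minimax Lower Bounds

#### B.1 Hiding a sparse direction

Each construction changes a Gaussian law along one hidden direction. The next lemma is a standard second-moment argument; compare Diakonikolas, Kane and Stewart (2017).

**Lemma 3.** Under $P_0$, let $G\sim N(0,I_p)$ be independent of $V$. Let $\Lambda\ge0$ satisfy $\mathbb E_0\{\Lambda(V,G_1)\mid V\}=1$, and put $\chi^2=\mathbb E_0\{\Lambda(V,G_1)-1\}^2$. For a set $S$ of size $s$, let $v_S=\mathbf 1_S/\sqrt s$ and $dP_S=\Lambda(V,v_S^\top G)\,dP_0$. The chi-square divergence of the uniform mixture of the $P_S^n$ from $P_0^n$ is at most
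$$\exp\{(s^2/p)e^{n\chi^2/s}\}-1.$$

*Proof.* Expand $\Lambda(V,\cdot)$ in orthonormal Hermite polynomials, with coefficients $c_k(V)$ and $c_0=1$. For $r=|S\cap S'|/s$,
$$\mathbb E_0\Big(\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big)=1+\sum_{k\ge1}r^k\,\mathbb Ec_k(V)^2\le e^{r\chi^2}.$$
For independent uniform $S,S'$, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives
$$\mathbb Ee^{t|S\cap S'|}\le(1+se^t/p)^s\le\exp(s^2e^t/p). \tag{7}$$
Take $t=n\chi^2/s$. ∎

We apply the lemma with $p\ge d-2$, $s=s_j-2$ and $\delta^2=c_*s\log d/n$, so that $\delta\asymp\delta_j$. The observation will be a function of $(V,G)$ that does not depend on $S$.

If $\chi^2\lesssim\delta^2$ and $c_*$ is small, the divergence tends to zero, because $d\ge s_1^{2+\nu}$. The two-point testing inequality then makes $|\mu(P_S)-\mu(P_0)|$ a lower bound. In each construction this gap does not depend on $S$.

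Write $v=v_S$, $\xi=v^\top G$ and $G_\perp=G-\xi v$. The vector $G_\perp$ always keeps its Gaussian law and is independent of the other variables specified below. "Truncated" means conditioned to lie in $[-1/\delta,1/\delta]$.

To check Assumption 5, we use the following observation. Suppose $X$ is an orthogonal transformation of $(F,G')$, where $F$ has at most three coordinates with bounded fourth moments and $G'$ is an independent standard normal vector. Expanding $X^\top AX$ in blocks gives three terms, each with variance $O(\|A\|_F^2)$.

#### B.2 Proof of the lower bound in Theorem 2(a)

Let $X=(1,G)$ and $Y(1)\in\{-1,1\}$. Under $P_0$, the variables $T,Y(1),G$ are independent, and the first two are uniform. Then $\theta^o=0$ and $\mu=0$. Changing the mean of $Y(1)$ to $c/\sqrt n$ gives the lower bound $n^{-1/2}$ by the usual two-point argument.

For the other terms, define $P_S$ as follows.

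- $T$ is uniform.
- Given $T=1$, $Y(1)$ is uniform, and $\xi$ given $Y(1)=y$ is a truncated $N(m_y,\sigma_y^2)$. Here $|m_y|\le2\delta$ and $1\le\sigma_y^2\le3/2$.
- Given $T=0$, the law of $(Y(1),\xi)$ is the treated law reweighted by $e^{\delta\xi}$ and normalized.

The density ratio between the arms depends only on $\xi$, so Assumption 1 holds. The propensity score is exactly logistic, with
$$\beta^{o\top}X=\log\mathbb E(e^{\delta\xi}\mid T=1)-\delta\xi\in[-2,2],\qquad \|\beta^o\|_0\le s+1.$$

The weight $Te^{-\beta^{o\top}X}$ converts the treated law into the control law. Hence $\alpha^o$ is the least squares coefficient of $Y(1)$ on $X$ among controls. Its slope is
$$\frac{\operatorname{Cov}\{Y(1),\xi\mid T=0\}}{\operatorname{Var}(\xi\mid T=0)}\,v. \tag{8}$$
In each arm, $\xi$ is uniformly sub-Gaussian with variance bounded below. This gives Assumption 2 and the norm bounds in Assumption 3. Assumption 5 follows from Section B.1.

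Among controls, $\xi$ given $Y(1)=y$ is a truncated $N(m_y+\delta\sigma_y^2,\sigma_y^2)$. The log odds of $Y(1)=1$ among controls is
$$L=\delta(m_1-m_{-1})+\tfrac12\delta^2(\sigma_1^2-\sigma_{-1}^2)+O(e^{-c/\delta^2}),\qquad\text{and}\qquad \mu=\tfrac12\tanh(L/2). \tag{9}$$

The variable $V=(T,TY)$ has the same law under $P_S$ and $P_0$. The chi-square divergence of $N(m,1+\lambda)$ from $N(0,1)$ is
$$(1-\lambda^2)^{-1/2}e^{m^2/(1-\lambda)}-1.$$
Truncation increases each density by a factor of at most $1+O(e^{-c/\delta^2})$. By convexity of the divergence, $\chi^2\lesssim\delta^2$ whenever $\sigma_y^2\le1+\delta$.

*The term $\delta_2^2$.* Take $s=s_2-2$, $m_y=\delta y$ and $\sigma_y=1$. Both coefficient vectors have at most $s+1$ nonzero entries. By (9), $\mu\asymp\delta^2$.

*The term $\delta_1^3$.* Take $s=s_1-2$ and, for $0<\lambda\le1/2$,
$$\sigma_y^2=1+\lambda\mathbf 1\{y=1\},\qquad m_y=-\delta\sigma_y^2. \tag{10}$$
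Among controls, $\xi$ is now symmetric about zero given either value of $Y(1)$. The slope (8) vanishes exactly, so $\|\alpha^o\|_0\le1$. Moreover,
$$L=-\lambda\delta^2/2+O(e^{-c/\delta^2}).$$
Choosing $\lambda=\delta$ gives $|\mu|\asymp\delta^3$.

Lemma 3 proves both bounds. The maximum of the three lower bounds is comparable to their sum. ∎

#### B.3 Proofs of Theorem 3 and the lower bound in Theorem 2(b)

Put
$$\omega=\pi w_2=\pi'/\pi,\qquad \ell=(\log w_2)'=\pi''/\pi'-2\pi'/\pi.$$

We first show that $\ell$ is affine only for a logistic link. If $\ell$ is affine, then $w_2=-(1/\pi)'$ is the exponential of a polynomial of degree at most two. Since $\pi$ maps onto $(0,1)$, $w_2$ is integrable at $+\infty$ but not at $-\infty$. The polynomial must therefore be linear and decreasing. Then $1/\pi(u)=1+\int_u^\infty w_2$ has the logistic form.

Choose three points, and a positive function $\sigma$ on them, so that $\sigma^2\ell$ is not affine on those points.

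- For a link that is not logistic, this is possible with $\sigma\equiv1$.
- For the logistic link, $\ell\equiv-1$. Use the points $-1,0,1$ and $\sigma^2(u)=1+u^2$.

Let $U$ be uniform on the three points. Below, functions written without an argument are evaluated at $U$. Let $g$ be a small positive multiple of the residual from the $\omega$-weighted least squares regression of $\sigma^2\ell$ on $(1,U)$. Then
$$|g|\le\tfrac12,\qquad \mathbb E(\omega g)=\mathbb E(\omega gU)=0,\qquad \kappa:=\mathbb E(\omega g\sigma^2\ell)>0. \tag{11}$$

*The null law.* Let $X=(1,U,\sigma G)$, with $G\sim N(0,I_{d-2})$ independent of $U$. Given $X$, draw $T$ and $Y(1)\in\{-1,1\}$ independently, with means $\pi(U)$ and $g(U)$. Then $\beta^o=(0,1,0,\dots,0)$. By (11), $\alpha^o=0$.

*The alternative propensity score.* Let $\zeta$ be a truncated standard normal independent of $U$, and set $\xi=a(U)+\zeta$. Let
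$$\mathbb P(T=1\mid X)=\pi(U+\delta\sigma\xi),$$
so that $\beta^o=(0,1,\delta v)$. Choose $a(U)$ to solve
$$\mathbb E\{\pi(U+\delta\sigma\xi)\mid U\}=\pi(U). \tag{12}$$
By monotonicity, there is a unique solution with $|a|\le1/\delta$. At $a=0$, the left side of (12) is $\pi+\delta^2\sigma^2\pi''/2+O(\delta^3)$. Since $\pi'$ is bounded below on compact sets, the solution has $\delta\sigma a=O(\delta^2)$. A Taylor expansion then gives
$$a=-\frac{\delta\sigma\pi''}{2\pi'}+O(\delta^2). \tag{13}$$

*The alternative outcome.* Given $X$, let $Y(1)\in\{-1,1\}$ be independent of $T$, with mean $g+\lambda f$, where
$$f=\sin\xi-\mathbb E(\sin\xi\mid U,T=1).$$
By (12) and the centering of $f$, the variable $V=(U,T,TY)$ has exactly its null law.

We now choose $\lambda$ so that $\alpha^o=(\alpha_0,\alpha_1,0,\dots,0)$. Let $\Omega=\omega(U+\delta\sigma\xi)$ and $F=(1,U,\sigma\xi)^\top$. The normal equations in (1) along $G_\perp$ hold automatically. The remaining equations form the linear system
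$$\mathbb E\{\Omega F(g+\lambda f-\alpha_0-\alpha_1U)\}=0 \tag{14}$$
in $(\alpha_0,\alpha_1,\lambda)$. A standard normal $Z$ satisfies $\mathbb E(Z\sin Z)=e^{-1/2}$. The coefficient matrix of (14) is therefore within $O(\delta)$ of the invertible block matrix
$$\operatorname{diag}\Big(-\mathbb E\{\omega(1,U)^\top(1,U)\},\ \ e^{-1/2}\mathbb E(\omega\sigma)\Big).$$
By (13), $\mathbb E(\Omega\mid U)=\omega+O(\delta^2)$ and
$$\mathbb E(\Omega\xi\mid U)=\omega a+\delta\sigma\omega'+O(\delta^2)=\tfrac12\delta\sigma\omega\ell+O(\delta^2).$$
With (11), this gives $\mathbb E(\Omega Fg)=(0,0,\kappa\delta/2)^\top+O(\delta^2)$. For small $\delta$, system (14) thus has an exact solution with
$$\alpha_0,\alpha_1=O(\delta^2),\qquad \lambda=-\frac{e^{1/2}\kappa}{2\mathbb E(\omega\sigma)}\,\delta+O(\delta^2).$$
In particular $|g+\lambda f|<1$, so the outcome law is well defined, and $\|\alpha^o\|_0\le2$.

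*Membership.* Take $s=s_1-2$. The index $U+\delta\sigma\xi$ is uniformly bounded. The covariates are uniformly sub-Gaussian, with a second-moment matrix bounded below. Hence the null and the alternatives lie in $\mathcal P(s_1,3)$. When $\sigma\equiv1$, Section B.1 shows that they lie in $\mathcal Q(s_1,3)$.

*The gap.* Bayes' formula and (12) give
$$\mathbb E(\sin\xi\mid U,T=1)=\mathbb E(\sin\xi\mid U)+\delta\sigma\omega e^{-1/2}+O(\delta^2).$$
Consequently,
$$\mu(P_S)-\mu(P_0)=\lambda\,\mathbb Ef=\tfrac12\kappa\delta^2+O(\delta^3).$$

*The divergence.* The likelihood ratio $\Lambda$ is the product of the ratios for $\xi$ given $U$, for $T$ given $X$, and for $TY$ given $(T,X)$. Since $a=O(\delta)$, the first factor differs from one by $O(\delta)$ in $L_4(P_0)$. On its support, the second factor is $1+O(\delta|\xi|)$ and the third is $1+O(\delta)$. Hölder's inequality gives $\chi^2\lesssim\delta^2$.

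Lemma 3 now yields the lower bound $\delta_1^2$ in both theorems. The term $n^{-1/2}$ in Theorem 2(b) was obtained in Section B.2. ∎

### C Proof of Theorem 4

We convert a graph into a sample from the family (10). The first two steps below are the Gaussianization of Ma and Wu (2015) and the random rotation of Brennan et al. (2018). The additional difficulty is that treatment must depend on the clique, which the reduction does not know.

Choose $\gamma<1/2$ with $\tau/\gamma<\min(2,\,2\tau+\varepsilon/2)$. Given a graph on $2N$ vertices, put $k=\lfloor N^\gamma\rfloor$ and $n=\lceil(k+1)^{1/\tau}\rceil$. Then
$$s_1\ge k+1,\qquad k\asymp n^\tau,\qquad n=o(N),\qquad N^2=o(d).$$
Take the $N\times N$ matrix of edges between the two halves of the vertex set. Let $R$ and $S$ be the clique vertices in those halves. Both sets are empty under the null. Under the alternative, both have size $k/2+O_p(\sqrt k)$. We condition on them.

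*Gaussianization.* Let $\phi$ be the standard normal density and $\vartheta=1/\log N$. Let $f_1$ be the density $\phi(\cdot-\vartheta)$ conditioned on the set where it is at most $3\phi/2$. The discarded probability is at most $e^{-c\log^2N}$. For large $N$, therefore, $f_0=2\phi-f_1$ is a density.

Replace each edge by a draw from $f_1$ and each non-edge by a draw from $f_0$. The resulting matrix is within $o(1)$, in total variation, of $\vartheta\mathbf 1_R\mathbf 1_S^\top$ plus independent standard normal noise.

*Rotation.* Multiply on the left by the first $n$ rows of an independent Haar orthogonal matrix. The noise remains standard normal and is independent of the rotation. By Diaconis and Freedman (1987), the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within $2(n+3)/(N-n-3)$ of $N(0,I_n)$ in total variation.

Up to total variation $o(1)$, the $n$ rows are thus independent with law
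$$N(0,I_N+\lambda_*v_Sv_S^\top),\qquad \lambda_*=\vartheta^2|R||S|/N.$$
Under the null, the spike is absent.

*Embedding.* Place the $N$ columns among $p=d-1$ columns by a uniformly random injection with image $J$. Fill the other columns with standard normal noise. Call the resulting rows $W_i$, and continue to write $S$ for its image. In the ideal Gaussian experiment, given $S$ and the $W_i$, the set $J\setminus S$ is uniform among subsets of $S^c$ of its size.

*Treatment and outcome.* Define the known quantities
$$\lambda_0=\frac{\vartheta^2k^2}{4N},\qquad \delta_0^2=\frac{k}{2n}.$$
Draw $T_i$ uniformly. Draw $y_i\in\{-1,1\}$ uniformly if $T_i=1$, and with log odds $-\lambda_0\delta_0^2/2$ if $T_i=0$. Let $W_i'=W_i$ when $y_i=1$, and let $W_i'$ be a fresh standard normal vector otherwise. Output $T_i$, $Y_i=T_iy_i$ and
$$X_i=\Big(1,\ W_i'-n^{-1/2}\,T_i\,(1+\lambda_0\mathbf 1\{y_i=1\})\,\mathbf 1_J\Big).$$

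*Comparison with the target law.* Under the alternative, the target is (10) with direction $v_S$, $\lambda=\lambda_*$ and $\delta^2=\delta_*^2:=|S|/n$. We have $\lambda_0\to0$, and both $\lambda_*/\lambda_0$ and $\delta_*^2/\delta_0^2$ equal $1+O_p(k^{-1/2})$. By Section B.2, the target belongs to $\mathcal Q(s_1,3)$ with probability tending to one. The output differs from it in four ways.

1. The columns in $J\setminus S$ are shifted. Given the labels, they share a mean vector of squared norm at most $4$. By (7), averaging over $J\setminus S$ gives a chi-square divergence from unshifted columns of at most $\exp\{e^4N^2/(p-k)\}-1=o(1)$.
2. The shift on $S$ uses $\lambda_0$ instead of $\lambda_*$. The Kullback–Leibler divergence is at most $|S|(\lambda_0-\lambda_*)^2/2=O_p(\lambda_0^2)$.
3. The control labels use $\lambda_0\delta_0^2$ instead of $\lambda_*\delta_*^2$. The Kullback–Leibler divergence is at most $Cn(\lambda_0\delta_0^2-\lambda_*\delta_*^2)^2=O_p(\lambda_0^2k/n)$.
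4. The output is not truncated. This costs $O(ne^{-c/\delta_*^2})=o(1)$ in total variation, since $\delta_*^2\lesssim n^{\tau-1}$.

The output is therefore within $o_p(1)$, in total variation, of $n$ independent observations from the target. By (9), that law has
$$|\mu|\asymp\lambda_0\delta_0^2\gtrsim\frac{n^{\tau-1-\varepsilon/2}}{\log^2n}\gg n^{-\varepsilon}\delta_1^2$$
with probability tending to one.

Under the null, the control labels do not affect the law of the output. Only the first discrepancy remains, so the output is within $o(1)$ of a sample from the law $P_0$ of Section B.2, where $\mu=0$.

Suppose an estimator had the accuracy stated in Theorem 4. Declaring a clique when $|\check\mu|>n^{-\varepsilon}\delta_1^2$ would then be a polynomial-time test with both errors tending to zero. This contradicts the hypothesis. ∎
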